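\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\clip}{\operatorname{clip}}

\title{The Exact Error Exponent for Differentially Private Inference on Weighted Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a causal study uses confidential records, its published inference should protect the participants and still agree with the inference that the analyst obtained from the data. Guha and Reiter assess their differentially private inference for weighted average treatment effects by the probability that a Kullback--Leibler divergence exceeds a threshold $c$. We determine the best possible exponent of this probability, including its leading constant, when the reference is the non-private inference. The exponent is $n\epsilon r/\Delta(r)$, where $r=\sqrt{2Vc}$, $V$ is the variance used in the non-private analysis, and $\Delta(r)$ is the distance between the upper and lower $r$-quantiles of the influence function. One $\epsilon$-differentially private algorithm attains any prescribed fraction of this exponent for all $c$ between $n^{-1+\kappa}$ and $n^{1-\kappa}$, for every $\kappa>0$. No algorithm exceeds it, even with knowledge of the population. For bounded influence functions we also find all attainable limit laws of the privacy error. We illustrate the theory with Gaussian covariates, for which the exponent at fixed $c$ has order $\sqrt{n/\log n}$.
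\end{abstract}
\noindent\emph{Keywords:} Causal; Influence function; Moderate deviations; Privacy; Propensity.

\section{Introduction}

Observational studies in health, education and labor economics often rest on a yes-or-no outcome that participants would prefer to keep to themselves. An agency holding such data can publish a treatment effect under differential privacy \citep{dmns}, which limits what the publication reveals about any one person. The protection comes from randomization, so the published inference will occasionally be far from the confidential one. Readers cannot tell when this has happened. The agency should therefore make it as rare as privacy allows.

\citet{gr} study this issue for weighted average treatment effects (WATEs) with binary outcomes. They split $n$ records into $M$ groups, add noise to the averaged point and variance estimates, and form a normal distribution $\tilde g$ for the effect $\tau$. Let $\pi$ be the share of the privacy budget $\epsilon$ spent on the variance, and let $g=N(\tau,V)$ be the large-sample law of the non-private estimator. Their main accuracy result, Theorem 3.5 of the arXiv version, states that as $n\to\infty$,
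\begin{equation}\label{eq:gr}
\Pr\{KL(\tilde g,g)>c\}\le 2\exp\Big(-\frac{M\epsilon(1-\pi)\sqrt{2Vc}}{6\sqrt3}\Big)+4\exp(-M\epsilon\pi Vc/9).
\end{equation}
Their assumptions force $M=o(n)$, and $V$ has order $1/n$, so the last term does not tend to zero.

Several other private causal estimators are available. \citet{lee} and \citet{swg} use privately fitted propensity scores, and \citet{oa} use private covariate balancing. \citet{lebeda} and \citet{schroder} obtain confidence intervals from doubly robust estimators. More general methods also apply. \citet{smith} shows that privacy need not change the limiting normal law of an estimator. The inverse sensitivity mechanism of \citet{ad} is nearly instance optimal, but gives up a factor of two in the exponent. \citet{ht} remove that factor at fixed quantiles, using noise with polynomial tails. \citet{adt} release a coordinate of an M-estimator under approximate privacy, with noise proportional to its local sensitivity. These last three methods calibrate to the worst record that could be substituted into the data, however improbable it is. For means in the add-remove model, \citet{takakura} obtains asymptotically instance-optimal error from a pilot estimate followed by staircase noise. To our knowledge, the optimal exponent in \eqref{eq:gr} has not been identified.

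In this article, we identify it. As the reference we take the inference $\hat g=N(\hat\tau,\hat V)$ that would be reported without privacy. This isolates the effect of privacy, since $KL(\hat g,g)$ itself has a nondegenerate limit; Corollary \ref{cor:g} returns to $g$. We prove that
\begin{equation}\label{eq:main}
\inf_{\epsilon\text{-DP algorithms}}\Pr\{KL(\tilde g,\hat g)>c\}
=\exp\Big(-(1+o(1))\frac{n\epsilon\sqrt{2Vc}}{\Delta(\sqrt{2Vc})}\Big),
\end{equation}
where $\Delta(p)$ is the distance between the upper and lower $p$-quantiles of the influence function of $\hat\tau$. When that function is bounded, the denominator can be replaced by the length $\Delta(0)$ of its essential range. Thus $M(1-\pi)/(6\sqrt3)$ in \eqref{eq:gr} becomes $n/\Delta(0)$, the second term disappears, and the constant is the best possible. The result accounts for the estimation and truncation of propensity scores, and it allows unbounded covariates.

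Section \ref{sec:review} sets out the estimators and the privacy tools. Section \ref{sec:dp} gives the algorithm and the optimality results. Section \ref{sec:ill} evaluates the exponent for Gaussian covariates, and Section \ref{sec:conc} discusses limitations. The longer proofs are in the appendix.

\section{Review of WATE Estimation and Differential Privacy}\label{sec:review}

Section \ref{sec:wate} writes the usual estimators as solutions of estimating equations. Section \ref{sec:priv} collects the facts about privacy that we use.

\subsection{Overview of the Non-Private Estimators}\label{sec:wate}

A record $o=(x,z,y)$ consists of covariates $x$, a binary treatment $z$ and a binary outcome $y$. The data $D=(o_1,\dots,o_n)$ are independent draws from $P$. We write $Pf$ and $P_nf$ for population and sample averages, and $\clip(\xi,I)$ for the point of an interval $I$ nearest to $\xi$.

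Let $e(x)$ be a known or fitted propensity score, and let $e^T(x)=\clip(e(x),[a,1-a])$ for a fixed $a\in(0,1/2)$. Put $w_1=t/e^T$ and $w_0=t/(1-e^T)$. The choices $t=1$, $t=e^T$ and $t=1-e^T$ target the whole population, the treated and the controls. The estimators considered by \citet{gr}, following \citet{li}, are
\begin{equation}\label{eq:hajek}
\hat\tau=\frac{P_n\{w_1zy\}}{P_n\{w_1z\}}-\frac{P_n\{w_0(1-z)y\}}{P_n\{w_0(1-z)\}},\qquad
\hat V=\frac{P_n[t^2\{v_1/e^T+v_0/(1-e^T)\}]}{n(P_nt)^2},
\end{equation}
where $v_1(x)$ and $v_0(x)$ are known or fitted outcome variances.

We work with a more general form. Let $\Theta\subset\mathbb R^d$ be a compact box with nonempty interior. Let $m(o,\theta)\in\mathbb R^d$, $q(o,\theta)\in\mathbb R^{d'}$ and $G:\mathbb R^{d'}\to(0,\infty)$ be known measurable functions. Let $\hat\theta$ be a measurable minimizer of $\|P_nm(\theta)\|$ over $\Theta$, and put
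\[
\hat\tau=\hat\theta_1,\qquad \hat V=G(P_nq(\hat\theta))/n,\qquad \hat g=N(\hat\tau,\hat V).
\]
To recover \eqref{eq:hajek}, let $\theta$ consist of $\tau$, a control mean $\mu$, and the coefficients of any fitted regressions. The vector $m$ stacks $w_1z(y-\mu-\tau)$, $w_0(1-z)(y-\mu)$ and the regression scores. The vector $q$ holds the two functions averaged in $\hat V$, and $G(q_1,q_2)=q_1/q_2^2$ on the positive quadrant, with $G=1$ elsewhere.

Let $\dot m(o,\theta)$ be a known $d\times d$ matrix that serves as the derivative of $m$ in $\theta$. Throughout, we suppose that there is a known function $F\ge1$ such that, for all $o$ and $\theta$,
\begin{equation}\label{eq:env}
\|m\|,\|q\|\le F(o),\qquad \|\dot m\|\le F(o)^2,\qquad m(o,\cdot)\text{ and }q(o,\cdot)\text{ are }F(o)^2\text{-Lipschitz}.
\end{equation}
Norms are Euclidean or operator norms. For \eqref{eq:hajek} with logistic regressions, $F$ is a multiple of $1+\|x\|$.

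\subsection{Differential Privacy: Tools Used Here}\label{sec:priv}

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal P$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr\{\mathcal P(D)\in B\}\le e^\epsilon\Pr\{\mathcal P(D')\in B\}$ for all neighbors and all measurable $B$. If $D$ and $D'$ differ in $k$ records, the same inequality then holds with $e^{k\epsilon}$; this is group privacy. The sensitivity of a statistic is its largest change between neighbors.

We use three standard facts \citep{dr}. First, budgets add under adaptive composition, and post-processing costs nothing. Second, adding independent Laplace variables of scale $s/\epsilon$ to a vector of $\ell_1$-sensitivity $s$ is $\epsilon$-DP. Third, if a loss $L(\xi,D)$ has sensitivity $s$ for every $\xi$, then sampling from the density proportional to $\exp\{-\epsilon L/(2s)\}$ is $\epsilon$-DP. This is the exponential mechanism of \citet{mt}.

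\section{Differentially Private Estimation of WATE at the Optimal Exponent}\label{sec:dp}

Our plan is to (i) spend a small share of the budget to reduce $n\hat\tau$ to a sum of estimated influence values, (ii) clip these values to several intervals, one for each size of error, and (iii) spend the remaining budget on one draw that uses all the clipped sums. Several intervals are used because the best clipping width depends on $c$ when the influence function is unbounded. Releasing the sums separately would divide the budget among them.

The pilot in (i) is the gradient mechanism of \citet{ra}, which \citet{oa} use for propensity scores, followed by a classical one-step correction. Clipping to a privately estimated range appears in \citet{smith} and \citet{kv}. Our way of reconciling the sums is related to the intersection of confidence intervals at several levels in \citet{dllo}.

\begin{lemma}\label{lem:nest}
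Let $T_0,\dots,T_{j_*}$ be real statistics with sensitivities at most $\Delta_0\ge\dots\ge\Delta_{j_*}>0$. Define
\begin{equation}\label{eq:loss}
\begin{gathered}
Z_{j_*}=T_{j_*},\qquad Z_j=\clip(T_j,[Z_{j+1}-2^j,Z_{j+1}+2^j])\quad(j<j_*),\\
L(\xi,D)=\max_{0\le j\le j_*}(|\xi-Z_j|-2^j)_+/\Delta_j.
\end{gathered}
\end{equation}
Then $L(\xi,\cdot)$ has sensitivity at most $1$, and $L(\xi,D)=0$ whenever $|\xi-Z_0|\le1$.
\end{lemma}
\begin{proof}
The number $Z_j$ is the median of $T_j$ and $Z_{j+1}\pm2^j$. By downward induction its sensitivity is at most $\max(\Delta_j,\Delta_{j+1})=\Delta_j$, which gives the first claim. The second follows from $|Z_0-Z_j|\le2^j-1$.
\end{proof}

The factor two in the exponential mechanism pays for changes in the normalizing constant. That constant is essentially determined by points of small loss. We can therefore recover the factor by penalizing small losses gently and large losses steeply.

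\begin{lemma}\label{lem:slope}
Let $L(\cdot,D)\ge0$ be defined on a fixed interval of length $B$. Suppose that it has sensitivity at most $1$ at every point and, for every $D$, vanishes on a set of length at least $1$. For $\epsilon_1,\epsilon_2>0$, put $L_0=\epsilon_1^{-1}\log(1+B/\epsilon_1)$ and draw $\tilde T$ from the density proportional to
\[
\exp\{-\epsilon_1L-\epsilon_2(L-L_0)_+\}.
\]
Then $\tilde T$ is $(\epsilon_2+3\epsilon_1)$-DP, and $\Pr\{L(\tilde T,D)\ge s\mid D\}\le Be^{-\epsilon_2(s-L_0)}$ for all $s$.
\end{lemma}
\begin{proof}
Let $N(D)\ge1$ be the normalizing constant, and let $N_1(D)=\int e^{-\epsilon_1L}$. The two integrands agree where $L\le L_0$. Hence
\[
N\le N_1\le N+Be^{-\epsilon_1L_0}\le N+\epsilon_1\le e^{\epsilon_1}N.
\]
Between neighbors, $N_1$ changes by a factor of at most $e^{\epsilon_1}$, so $N$ changes by a factor of at most $e^{2\epsilon_1}$. The unnormalized density changes by a factor of at most $e^{\epsilon_1+\epsilon_2}$. This proves privacy. The tail bound follows from $N\ge1$.
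\end{proof}

\medskip\noindent\textbf{Algorithm 1.} The inputs are $D$ with $n\ge3$, the budget $\epsilon$, and a tolerance $\eta\in(0,1/3)$. Set
\[
\ell=\log n,\quad H=\ell^2,\quad j_*=\lfloor\log_2(ne^{-\sqrt\ell})\rfloor,\quad \epsilon_1=\eta\epsilon/6,\quad\epsilon_2=(1-\eta)\epsilon.
\]
A star on a function of $o$ denotes multiplication by $1\{F(o)\le H\}$.
\begin{enumerate}
\item Draw $\tilde\theta$ from the density on $\Theta$ proportional to $\exp\{-n\epsilon_1\|P_nm^*(\theta)\|/(4H)\}$.
\item Add independent Laplace variables of scale $2(d^2+d')H^2/(n\epsilon_1)$ to the entries of $P_n\dot m^*(\tilde\theta)$ and $P_nq^*(\tilde\theta)$, obtaining $\tilde J$ and $\tilde q$. Put $\tilde V=G(\tilde q)/n$. Let $\tilde\psi(o)$ be the first coordinate of $-\tilde J^{-1}m^*(o,\tilde\theta)$, clipped to $[-H^2,H^2]$.
\item Count the values $\tilde\psi(o_i)$ in each bin $(k/\ell,(k+1)/\ell]$, $k\in\mathbb Z$, that meets $[-H^2,H^2]$. Add independent Laplace variables of scale $2/\epsilon_1$ to the counts. For $0\le j\le j_*$, let $\tilde u_j^+$ be the smallest positive bin endpoint to whose right the noisy counts total at most $2^j\ell^3$. Let $\tilde u_j^-$ be the largest negative endpoint with the same property to its left. Let $I_j$ be $[\tilde u_j^-,\tilde u_j^+]$ extended on each side by $\eta$ times its length, and let $\Delta_j$ be the length of $I_j$.
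\item Put $T_j=\sum_i\clip(\tilde\psi(o_i),I_j)$ and form $L$ by \eqref{eq:loss}. Draw $\tilde T\in[-nH^2,nH^2]$ as in Lemma \ref{lem:slope}.
\end{enumerate}
The output is $\tilde g=N(\tilde\tau,\tilde V)$, where $\tilde\tau=\tilde\theta_1+\tilde T/n$.

\begin{theorem}\label{thm:priv}
Algorithm 1 is $\epsilon$-DP.
\end{theorem}
\begin{proof}
By \eqref{eq:env}, $\|P_nm^*(\theta)\|$ has sensitivity at most $2H/n$, and each entry in Step 2 has sensitivity at most $2H^2/n$. The histogram has $\ell_1$-sensitivity $2$. Thus each of Steps 1--3 is $\epsilon_1$-DP given the preceding outputs. Given these outputs, $T_j$ has sensitivity at most $\Delta_j$, and $\Delta_j$ is nonincreasing in $j$. Every $I_j$ contains zero, so all $T_j$ and $Z_j$ lie in $[-nH^2,nH^2]$. By Lemmas \ref{lem:nest} and \ref{lem:slope}, Step 4 is $(\epsilon_2+3\epsilon_1)$-DP. The total is $\epsilon_2+6\epsilon_1=\epsilon$.
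\end{proof}

\subsection{Theoretical Study of the Error Exponent}\label{sec:theory}

From now on, $P$, $\epsilon$ and $\eta$ are fixed and $n\to\infty$. Probabilities are over the data and the algorithm. Privacy required nothing of $P$. For accuracy we use three assumptions.

\medskip\noindent\textbf{(A1)} $Pe^{\lambda F}<\infty$ for every $\lambda>0$.

\medskip\noindent\textbf{(A2)} The function $Pm(\theta)$ has a unique zero $\theta_0$ in $\Theta$, this zero is interior, and $J=P\dot m(\theta_0)$ is nonsingular. The function $G$ is Lipschitz near $Pq(\theta_0)$. There are measurable functions $\omega_\delta\le2F^2$, with $P\omega_\delta=O(\delta^{\alpha_0})$ as $\delta\downarrow0$ for some $\alpha_0>0$, such that for $\theta,\theta'$ within $\delta$ of $\theta_0$,
\begin{align*}
\|m(o,\theta)-m(o,\theta')-\dot m(o,\theta_0)(\theta-\theta')\|&\le\omega_\delta(o)\|\theta-\theta'\|,\\
\|\dot m(o,\theta)-\dot m(o,\theta_0)\|&\le\omega_\delta(o).
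\end{align*}

Put $V=G(Pq(\theta_0))/n$. The influence function $\psi(o)$ is the first coordinate of $-J^{-1}m(o,\theta_0)$. Its quantiles and their distance are
\begin{gather*}
u^+(p)=\inf\{u:P(\psi>u)\le p\},\qquad u^-(p)=\sup\{u:P(\psi<u)\le p\},\\
\Delta(p)=u^+(p)-u^-(p).
\end{gather*}

\noindent\textbf{(A3)} $P\psi^2>0$, and $\lim_{\alpha\downarrow0}\limsup_{p\downarrow0}\Delta(p^{1+\alpha})/\Delta(p)=1$.

\medskip
Assumption (A2) permits the kinks caused by truncation, and it does not require the regressions to be correctly specified. Every bounded nondegenerate $\psi$ satisfies (A3). In particular, suppose that $e$, $v_0$ and $v_1$ in \eqref{eq:hajek} are fixed functions, as in the proofs of \citet{gr}. Then $F$ is constant and $m$ is affine in $\theta$, so no restriction on the covariates is needed. Section \ref{sec:ill} treats fitted scores.

We first show that the pilot steps cost nothing at the scales of interest. Given a sequence $\rho=\rho_n\ge1$, call a sequence of events $B_n$ \emph{negligible} if $\rho^{-1}\log\Pr(B_n)\to-\infty$. The letters $b$ and $C$ denote positive constants that may change between uses and depend on neither $n$ nor $\gamma$.

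\begin{lemma}\label{lem:pilot}
Assume (A1) and (A2). Let $1\le\rho\le n^{1-\kappa}$ for some $\kappa>0$, and fix $\gamma\in(0,1)$. Run Steps 1 and 2 with any fixed $\epsilon_1>0$. Outside a negligible event, the following hold.
\begin{enumerate}
\item[(i)] $|n(\tilde\theta_1-\hat\tau)+\sum_i\tilde\psi(o_i)|\le C\gamma\rho$.
\item[(ii)] $|\tilde V/\hat V-1|\le C\ell^8\rho/n$ and $|\hat V/V-1|\le1/\ell$.
\item[(iii)] At most $\gamma\rho$ records have $F>H$. Moreover, $|\tilde\psi|\le CF$ everywhere, and $|\tilde\psi-\psi|\le1/\ell$ on $\{F\le H\}$.
\end{enumerate}
\end{lemma}

Our main result follows. Its range of thresholds includes every fixed $c>0$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $c=c_n$ satisfy $n^{-1+\kappa}\le c\le n^{1-\kappa}$ for some $\kappa>0$ and all large $n$. Put
\[
r=\sqrt{2Vc},\qquad \mathcal E_n(c)=\frac{n\epsilon r}{\Delta(r)}.
\]
\begin{enumerate}
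\item[(i)] Algorithm 1, which does not depend on $P$, $c$ or $\kappa$, satisfies
\[
\Pr\{KL(\tilde g,\hat g)>c\}\le\exp\{-(1-3\eta-o(1))\,\mathcal E_n(c)\}.
\]
\item[(ii)] Every sequence of $\epsilon$-DP algorithms that release a distribution $\tilde g$ on $\mathbb R$ satisfies
\[
\Pr\{KL(\tilde g,\hat g)>c\}\ge\exp\{-(1+o(1))\,\mathcal E_n(c)\}.
\]
These algorithms may depend on $P$ and $c$, and $\tilde g$ need not be normal.
\end{enumerate}
\end{theorem}

Since $\eta$ is arbitrary, the two parts give \eqref{eq:main}. Part (ii) rests on group privacy, as do the bounds of \citet{ch} in terms of gross error sensitivity. It holds at each population separately because the altered datasets in its proof are nearly as likely as the original one.

The next result concerns the reference distribution in \eqref{eq:gr}. Let $\tau_0$ be the first coordinate of $\theta_0$. For \eqref{eq:hajek}, this is the WATE when treatment is ignorable, the propensity model is correct and truncation is inactive.

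\begin{corollary}\label{cor:g}
Assume (A1)--(A3), let $g=N(\tau_0,V)$, and let $\tilde g$ be the output of Algorithm 1. Then $KL(\tilde g,g)$ and $KL(\hat g,g)$ have the same limit law, namely $\{P\psi^2/(2nV)\}\chi^2_1$. (The product $nV$ is constant.)
\end{corollary}

For bounded $\psi$, thresholds of order $1/n$ give probabilities that do not vanish. The question then is which distributions the error can have. Let $\mathcal S$ be the set of differences of two points in the support of the law of $\psi$.

\begin{theorem}\label{thm:law}
Assume (A1) and (A2), and suppose that $\psi$ is bounded and nondegenerate. A probability measure $\nu$ is the limit law of $n(\tilde\tau-\hat\tau)$ for some sequence of $\epsilon$-DP estimators, possibly depending on $P$, if and only if
\begin{equation}\label{eq:shift}
\nu(B+s)\le e^\epsilon\nu(B)\quad\text{for all Borel }B\text{ and all }s\in\mathcal S.
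\end{equation}
In that case there are $\epsilon$-DP releases $\tilde g=N(\tilde\tau,\tilde V)$ for which, in addition, $2n^2V\,KL(\tilde g,\hat g)$ converges in law to $\xi^2$, where $\xi\sim\nu$.
\end{theorem}

When $\mathcal S=[-\Delta(0),\Delta(0)]$, condition \eqref{eq:shift} is the constraint on additive noise under which \citet{gv} derive the staircase mechanism. Theorem \ref{thm:law} shows that the same constraint then governs every private WATE estimator.

\section{Illustration with Logistic Propensity Scores}\label{sec:ill}

Suppose that $e$ is fitted by logistic regression on $\bar x=(1,x)$, and that $v_0,v_1$ are known or come from logistic outcome regressions. Suppose also that $\bar x$ has a nonsingular second moment matrix in each arm, that the population parameters are interior to $\Theta$, and that the limit of $n\hat V$ is positive. If $x$ is bounded or sub-Gaussian, then (A1) holds.

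The zero of $Pm$ is unique because the population log likelihoods are strictly concave. The matrix $J$ is block triangular with nonsingular diagonal blocks. Let $\beta_0$ be the population propensity coefficient, and let $K_\delta$ be the event that $\bar x^\top\beta_0$ lies within $\delta\|\bar x\|$ of $\pm\operatorname{logit}(a)$. Off $K_\delta$, no kink is crossed and the second derivatives of $m$ are $O(F^3)$. We may thus take $\omega_\delta=2F^2$ on $K_\delta$ and $\omega_\delta=\min(C\delta F^3,2F^2)$ elsewhere. If $\bar x^\top\beta_0$ has a bounded density near $\pm\operatorname{logit}(a)$, then
\[
P(K_\delta)\le C\delta^{1/2}+P(\|\bar x\|>\delta^{-1/2})=O(\delta^{1/2}).
\]
The Cauchy--Schwarz inequality now gives (A2) with $\alpha_0=1/4$.

The equations for $\tau$, $\mu$ and the propensity score do not involve the outcome regressions. Hence
\begin{equation}\label{eq:psi}
\psi(o)=\{z-e(x)\}\zeta^\top x+\text{a bounded function},
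\end{equation}
where $\zeta$ collects the entries in the first row of $-J^{-1}$ that multiply the scores for the propensity slopes. The first term arises from fitting the propensity score, and truncating the weights does not bound it. The simulations of \citet{gr} use Gaussian covariates and a logistic treatment model. For such designs the exponent is explicit.

\begin{proposition}\label{prop:gauss}
In this setting, let $x$ be centered nondegenerate Gaussian, and let the propensity model be correct with slope $\beta\ne0$. Suppose that $\zeta\neq0$. Let $\sigma$ be the standard deviation of $\zeta^\top x$, and let $\phi$ be its correlation with $\beta^\top x$. Then
\[
\Delta(p)\sim\sigma\big(1+\sqrt{1-\phi^2}\big)\sqrt{2\log(1/p)}\quad\text{as }p\downarrow0.
\]
Consequently (A3) holds and, for fixed $c>0$,
\[
\mathcal E_n(c)\sim\frac{n\epsilon\sqrt{2Vc}}{\sigma(1+\sqrt{1-\phi^2})\sqrt{\log n}}.
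\]
\end{proposition}

Thus the exponent of order $\sqrt n$ that is attainable with bounded covariates is out of reach for every private algorithm in these designs.

\section{Concluding Remarks}\label{sec:conc}

The best attainable agreement between private and non-private WATE inference is governed by the quantile range of the influence function. The propensity coefficients, the variance and the clipping intervals can all be learned with an arbitrarily small share of the budget.

The results are asymptotic. We chose the powers of $\log n$ in Algorithm 1 to simplify the proofs, and we make no claim about its performance at moderate sample sizes. For any one choice of $\eta$, we prove only a fraction $1-3\eta$ of the optimal exponent. The analysis does not cover nonparametric propensity models, budgets that shrink with $n$, thresholds of order $n$, or the heavy tails of untruncated weights under weak overlap.

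\section{Appendix}

Inequalities in this section hold for all sufficiently large $n$, where the required size may depend on $\gamma$.

\subsection{Two Auxiliary Lemmas}

Take $\rho$ and $\gamma$ as in Lemma \ref{lem:pilot}. Put $\delta=\ell^{-A}$, with $A\ge10$ so large that $P\omega_\delta=o(\ell^{-10})$. Let $\mathcal B$ be the closed ball of radius $\delta$ about $\theta_0$. Call $D$ \emph{regular} if
\begin{gather*}
U:=\sum_iF(o_i)1\{F(o_i)>H\}\le\gamma\rho,\qquad P_n\omega_\delta^*\le\ell^{-10},\qquad\|P_n\dot m^*(\theta_0)-J\|\le\ell^{-10},\\
\sup_{\theta\in\Theta}\|P_nm^*(\theta)-Pm(\theta)\|\le\delta^2,\qquad\|P_nq^*(\theta_0)-Pq(\theta_0)\|\le\delta^2.
\end{gather*}

\begin{lemma}\label{lem:reg}
Under (A1) and (A2), the following hold.
\begin{enumerate}
\item[(i)] The event that $D$ is not regular is negligible.
\item[(ii)] If $D$ is regular, then $P_nm^*$ has a zero $\theta^*$ within $\delta/2$ of $\theta_0$, and
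\begin{align}
\|P_nm^*(\theta)-P_nm^*(\theta')-J(\theta-\theta')\|&\le2\ell^{-10}\|\theta-\theta'\|&&(\theta,\theta'\in\mathcal B),\label{eq:lin}\\
\|P_nm^*(\theta)\|&\ge b\|\theta-\theta^*\|&&(\theta\in\Theta).\label{eq:coer}
\end{align}
Also $P_nm(\hat\theta)=0$, $\|\hat\theta-\theta^*\|\le C\gamma\rho/n$ and $|\hat V/V-1|\le1/\ell$.
\item[(iii)] If $D$ and $D'$ are regular and differ in $k$ records, then
\[
\Big|n\{\hat\tau(D')-\hat\tau(D)\}-\sum_i\{\psi(o_i')-\psi(o_i)\}\Big|\le C\gamma\rho+k/\ell.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For every $\lambda>0$, we have $nP(e^{\lambda F}1\{F>H\})\le ne^{-H}Pe^{(\lambda+1)F}\to0$. Hence $Ee^{\lambda U}\to1$, and $\{U>\gamma\rho\}$ is negligible by Markov's inequality. Starring changes the other population averages by $o(1/n)$, and the starred functions are bounded by $2H^2$. The supremum over $\theta$ reduces, by the Lipschitz property, to a grid of $\ell^{O(1)}$ points. Hoeffding's inequality bounds each remaining failure probability by $\exp(-n/\ell^{C})$. This is negligible because $\rho\le n^{1-\kappa}$.

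(ii) Inequality \eqref{eq:lin} follows from (A2) and regularity. It shows that $\theta\mapsto\theta-J^{-1}P_nm^*(\theta)$ is $C\ell^{-10}$-Lipschitz on $\mathcal B$. This map moves $\theta_0$ by at most $C\delta^2$. It therefore sends $\mathcal B$ into the concentric ball of radius $\delta/2$, where it has a fixed point $\theta^*$.

On $\mathcal B$, \eqref{eq:coer} follows from \eqref{eq:lin}. The function $Pm$ is continuous, has a unique zero in the compact set $\Theta$, and has nonsingular derivative $J$ there. So $\|Pm(\theta)\|\ge b\|\theta-\theta_0\|$ on $\Theta$. Off $\mathcal B$ we then have $\|P_nm^*(\theta)\|\ge b\|\theta-\theta_0\|-\delta^2$ and $\|\theta-\theta^*\|\le2\|\theta-\theta_0\|$, which give \eqref{eq:coer} with a smaller $b$.

Next, $\|P_nm-P_nm^*\|\le U/n=o(\delta)$ on $\Theta$. Thus $\theta\mapsto\theta-J^{-1}P_nm(\theta)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem, $P_nm$ has a zero. It follows that $P_nm(\hat\theta)=0$, and \eqref{eq:coer} gives $\|\hat\theta-\theta^*\|\le CU/n$. Finally,
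\[
\|P_nq(\hat\theta)-Pq(\theta_0)\|\le U/n+H^2\delta+\delta^2=O(\ell^{-6}),
\]
and the bound on $\hat V$ follows from the Lipschitz property of $G$.

(iii) Use primes for quantities computed from $D'$. We have
\[
P_nm^*(\theta^{*\prime})-P_nm^*(\theta^*)=-(P_n'-P_n)m^*(\theta^{*\prime}).
\]
The right side has norm at most $2kH/n$. Replacing its argument by $\theta_0$ changes it by at most $2kH^2\delta/n$. Hence \eqref{eq:lin} gives
\[
\theta^{*\prime}-\theta^*=-J^{-1}(P_n'-P_n)m^*(\theta_0)+O(k\ell^{-6}/n).
\]
Replacing $m^*$ by $m$, and $\theta^*,\theta^{*\prime}$ by $\hat\theta,\hat\theta'$, adds at most $C\gamma\rho/n$. Now take first coordinates.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $A_+$ and $A_-$ be disjoint sets of records with probabilities $p_+$ and $p_-$, possibly depending on $n$. Suppose that $np_\pm/\ell^2\to\infty$, and let $k$ be a positive integer with $k=O(np_\pm/\ell)$ for both signs. There are an event $\mathcal C$ with $\Pr(\mathcal C)\to1$ and a random dataset $D^+$ with the following properties. On $\mathcal C$, $D^+$ arises from $D$ by replacing $k$ records in $A_-$ with records in $A_+$. For every measurable $f\ge0$,
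\[
E\{f(D^+)1_{\mathcal C}\}\le e^{Ck/\ell}Ef(D).
\]
\end{lemma}
\begin{proof}
Let $N_\pm$ count the records of $D$ in $A_\pm$, and let $\mathcal C$ be the event that $|N_\pm-np_\pm|\le np_\pm/\ell$ for both signs. Chebyshev's inequality gives $\Pr(\mathcal C)\to1$. On $\mathcal C$, choose $k$ of the records in $A_-$ uniformly, and replace them with independent draws from $P(\cdot\mid A_+)$. Off $\mathcal C$, put $D^+=D$.

Condition on counts $(n_+,n_-)$ allowed by $\mathcal C$. By symmetry, $D^+$ then has the law of a sample from $P$ conditioned on counts $(n_++k,n_--k)$. The ratio of the multinomial probability of the old counts to that of the new counts is
\[
\prod_{i=1}^k\frac{n_++i}{np_+}\cdot\frac{np_-}{n_--i+1}\le(1+C/\ell)^k.
\]
Summing over the allowed counts completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

We may assume that $D$ is regular. By \eqref{eq:lin}, the unnormalized density in Step 1 is bounded below on the ball of radius $1/n$ about $\theta^*$. Together with \eqref{eq:coer}, this gives
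\[
\Pr\{\|\tilde\theta-\theta^*\|>\ell^4\rho/n\mid D\}\le Cn^d\exp(-b\ell^2\rho).
\]
Each noise variable in Step 2 exceeds $\ell^5\rho/n$ in absolute value with probability $\exp(-b\ell\rho)$. These events are negligible, and we exclude them. Then $\tilde\theta\in\mathcal B$ and $\|\tilde J-J\|\le3\ell^{-10}$.

It follows that $\|\tilde J^{-1}m^*\|\le C\min(F,H)$, so the clipping in Step 2 is inactive. On $\{F\le H\}$ we have $|\tilde\psi-\psi|\le C(H\ell^{-10}+H^2\delta)\le1/\ell$. Since $F\ge1$, at most $U$ records have $F>H$. This proves (iii).

By \eqref{eq:lin} and $P_nm^*(\theta^*)=0$,
\[
\|\tilde\theta-\tilde J^{-1}P_nm^*(\tilde\theta)-\theta^*\|\le C\ell^{-10}\|\tilde\theta-\theta^*\|\le C\ell^{-6}\rho/n.
\]
Combining this with the bound on $\|\hat\theta-\theta^*\|$ proves (i). For (ii), use Lemma \ref{lem:reg}(ii), the Lipschitz property of $G$, and
\[
\|\tilde q-P_nq(\hat\theta)\|\le C\ell^5\rho/n+H^2\|\tilde\theta-\hat\theta\|+U/n\le C\ell^8\rho/n.
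\]

\subsection{Proof of Theorem \ref{thm:main}}

Take $\rho=nr$, so that $bn^{\kappa/2}\le\rho\le Cn^{1-\kappa/2}$, and fix a small $\gamma>0$. The function $\psi$ has mean zero, is nondegenerate, and satisfies $|\psi|\le CF$. Hence, for small $p$,
\[
u^-(p)\le-b,\qquad u^+(p)\ge b,\qquad\Delta(p)\le C\log(1/p).
\]
In particular, $\ell=o(\mathcal E_n(c))$ and $\mathcal E_n(c)\le C\rho$. Polynomial factors in $n$ and negligible events therefore do not affect the asserted exponents. We will also use
\[
P\{\psi>u^+(p)\}\le p\le P\{\psi\ge u^+(p)\},\qquad |u^\pm(p')-u^\pm(p)|\le|\Delta(p')-\Delta(p)|,
\]
and the analogous probability bounds for $u^-$.

\medskip\noindent\emph{Part (i): the intervals.} Choose $j_0$ with $\rho/(2\ell)<2^{j_0}\le\rho/\ell$. Then $0\le j_0\le j_*$. We consider only $j_0\le j\le j_*$, and all estimates are uniform in these $O(\ell)$ values. Put $k_j=2^j\ell^3$ and $p_j=k_j/n$. Then
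\[
k_j\ge\rho\ell^2/2,\qquad p_j\le\ell^3e^{-\sqrt\ell}.
\]

Each of the $O(\ell^5)$ histogram noises $X$ satisfies $Ee^{\epsilon_1|X|/4}=2$. So their absolute values total at most $\rho\ell=o(k_j)$ outside a negligible event. By Chernoff's bound, with failure probability at most $2e^{-k_j/12}$,
\[
\#\{i:\psi(o_i)\ge u^+(4p_j)\}\ge2k_j,\qquad\#\{i:\psi(o_i)>u^+(p_j/4)\}\le k_j/2.
\]
Exclude these failures, their lower-tail counterparts, and the negligible event of Lemma \ref{lem:pilot}. Recall that $\tilde\psi=0$ on $\{F>H\}$. By Lemma \ref{lem:pilot}(iii), the noisy total to the right of an endpoint below $u^+(4p_j)-1/\ell$ exceeds $k_j$. The total to the right of an endpoint above $u^+(p_j/4)+1/\ell$ is at most $k_j$. Therefore
\[
u^+(4p_j)-1/\ell\le\tilde u_j^+\le u^+(p_j/4)+2/\ell.
\]
The same argument applies to $\tilde u_j^-$. By (A3), $\Delta(p/4)\sim\Delta(4p)$ as $p\downarrow0$, so
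\begin{equation}\label{eq:width}
\tilde u_j^\pm=u^\pm(p_j)+o(\Delta(p_j)),\qquad\Delta_j=(1+2\eta+o(1))\Delta(p_j).
\end{equation}

\noindent\emph{Part (i): the clipped sums.} By (A3), there is $\alpha>0$ such that $\Delta(p^{1+\alpha})\le(1+\eta/2)\Delta(p)$ for small $p$. By \eqref{eq:width}, $I_j$ contains the $1/\ell$-neighborhood of the deterministic interval $[u^-(p_j^{1+\alpha}),u^+(p_j^{1+\alpha})]$. Let $A_j$ be the set of records whose value of $\psi$ lies outside the latter interval. Then $P(A_j)\le2p_j^{1+\alpha}$, and only records in $A_j$ are changed by clipping to $I_j$. Writing $T=\sum_i\tilde\psi(o_i)$, we obtain
\[
|T_j-T|\le CW_j,\qquad W_j=\sum_iF(o_i)1\{o_i\in A_j\}.
\]
For every $\lambda>0$, H\"older's inequality and (A1) give
\[
\log Ee^{\lambda W_j}\le nP(e^{\lambda F}1_{A_j})\le C_\lambda np_j^{1+\alpha/2}=C_\lambda2^j\ell^3p_j^{\alpha/2}=o(2^j).
\]
Thus $\Pr\{W_j>\gamma(2^j+\rho)\}\le e^{-\lambda\gamma\rho}$ for large $n$. The union of these events over $j$ is negligible. Outside it, and for $\gamma$ small enough, $|T_j-T|\le2^j+C\gamma\rho$.

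For any closed interval $I$, we have $|\clip(T_j,I)-T|\le\max\{|T_j-T|,\operatorname{dist}(T,I)\}$. Hence
\[
|Z_j-T|\le\max\{|T_j-T|,\ |Z_{j+1}-T|-2^j\}.
\]
Downward induction from $j_*$ gives $|Z_j-T|\le2^j+C\gamma\rho$, with the same constant $C$ at every step. In particular,
\begin{equation}\label{eq:center}
|Z_{j_0}-T|\le\rho/\ell+C\gamma\rho.
\end{equation}

\noindent\emph{Part (i): the final draw.} The divergence between the two normal laws satisfies
\begin{equation}\label{eq:kl}
2KL(\tilde g,\hat g)=\frac{(\tilde\tau-\hat\tau)^2}{\hat V}+\Big(\frac{\tilde V}{\hat V}-1-\log\frac{\tilde V}{\hat V}\Big).
\end{equation}
By Lemma \ref{lem:pilot}(ii), the second term is $O(\ell^{16}\rho^2/n^2)$. This is $o(c)$ because $c=\rho^2/(2n^2V)$ has order $\rho^2/n$. So $KL(\tilde g,\hat g)>c$ implies $n|\tilde\tau-\hat\tau|\ge(1-o(1))\rho$. By Lemma \ref{lem:pilot}(i), it implies $|\tilde T-T|\ge(1-C\gamma)\rho$.

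Since $p_{j_0}$ has order $r\ell^2$ and $r\le Cn^{-\kappa/2}$, (A3) gives $\Delta(p_{j_0})\sim\Delta(r)$. By \eqref{eq:width} and \eqref{eq:center}, the event $KL(\tilde g,\hat g)>c$ thus implies
\[
L(\tilde T,D)\ge\frac{|\tilde T-Z_{j_0}|-2^{j_0}}{\Delta_{j_0}}\ge\frac{(1-C\gamma)\rho}{(1+2\eta)\Delta(r)}.
\]
Apply Lemma \ref{lem:slope} conditionally on $D$ and Steps 1--3, noting that $L_0=O(\ell)$. Restoring the excluded events, we find
\[
\Pr\{KL(\tilde g,\hat g)>c\}\le\exp\Big\{-\Big(\frac{(1-\eta)(1-C\gamma)}{1+2\eta}-o(1)\Big)\mathcal E_n(c)\Big\}.
\]
Let $\gamma\downarrow0$ and use $(1-\eta)/(1+2\eta)\ge1-3\eta$.

\medskip\noindent\emph{Part (ii).} Let $\tilde\tau$ be the mean of the released distribution. If it has no finite mean, its divergence from $\hat g$ is infinite and we set $\tilde\tau=0$. The variational formula for the divergence gives $KL(\tilde g,\hat g)\ge\lambda(\tilde\tau-\hat\tau)-\lambda^2\hat V/2$ for all real $\lambda$. Hence
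\begin{equation}\label{eq:dv}
KL(\tilde g,\hat g)\ge(\tilde\tau-\hat\tau)^2/(2\hat V).
\end{equation}

Put $p=r\ell$, so that $\Delta(p)\sim\Delta(r)$ by (A3). Let
\[
A_+=\{\psi\ge u^+(p)\},\qquad A_-=\{\psi\le u^-(p)\},\qquad k=\lceil(1+C_1\gamma)\rho/\Delta(p)\rceil,
\]
where $C_1$ exceeds the constant in Lemma \ref{lem:reg}(iii) by two. We have $nP(A_\pm)\ge\rho\ell$ and $k\le C\rho$. Lemma \ref{lem:swap} therefore provides $D^+$. Interchanging $A_+$ and $A_-$ provides $D^-$, with the same event $\mathcal C$.

Let $\Omega$ be the event that $\mathcal C$ occurs and $D,D^+,D^-$ are all regular. Irregularity of $D$ is negligible and $k/\ell=o(\rho)$. So Lemma \ref{lem:swap}, applied to the indicator of irregularity, shows that $\Pr(\Omega)\to1$. On $\Omega$, Lemma \ref{lem:reg}(iii) gives
\[
\hat\tau(D^+)\ge\hat\tau(D)+(1+\gamma)r,\qquad\hat\tau(D^-)\le\hat\tau(D)-(1+\gamma)r.
\]

Let $f(D)=\Pr\{KL(\tilde g,\hat g)>c\mid D\}$, and fix a triple of datasets in $\Omega$. By \eqref{eq:dv} and Lemma \ref{lem:reg}(ii), an output with $\tilde\tau\le\hat\tau(D)$ has divergence above $c$ when the input is $D^+$. An output with $\tilde\tau\ge\hat\tau(D)$ has divergence above $c$ when the input is $D^-$. On input $D$, these two sets of outputs have total probability at least one. Group privacy thus gives $f(D^+)+f(D^-)\ge e^{-k\epsilon}$. Taking expectations and using Lemma \ref{lem:swap},
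\[
2e^{Ck/\ell}Ef(D)\ge e^{-k\epsilon}\Pr(\Omega).
\]
Since $k\epsilon=(1+C_1\gamma+o(1))\mathcal E_n(c)$, letting $\gamma\downarrow0$ proves (ii).

\subsection{Proof of Corollary \ref{cor:g}}

Apply Lemma \ref{lem:reg} with $\rho=1$. With probability tending to one, no record has $F>H$ and $\hat\theta=\theta^*$. Then \eqref{eq:lin} and the central limit theorem show that $\sqrt n(\hat\tau-\tau_0)$ converges in law to $N(0,P\psi^2)$. Lemma \ref{lem:pilot} shows that $\hat V/V$ and $\tilde V/V$ tend to one in probability. Theorem \ref{thm:main}(i) with $c=n^{-1/2}$ gives $\sqrt n(\tilde\tau-\hat\tau)\to0$ in probability. Both limits now follow from the formula for the divergence between normal laws.

\subsection{Proof of Theorem \ref{thm:law}}

We take $\rho=1$ throughout.

\medskip\noindent\emph{Necessity.} Let $s=s_+-s_-\ne0$, with $s_\pm$ in the support of the law of $\psi$. For small $\gamma$, the sets $A_\pm=\{|\psi-s_\pm|\le\gamma\}$ are disjoint and have positive probability. Construct $D^+$ by Lemma \ref{lem:swap} with $k=1$. With probability tending to one, both datasets are regular and
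\[
|n\{\hat\tau(D^+)-\hat\tau(D)\}-s|\le C\gamma.
\]
Let $h\ge0$ be bounded and Lipschitz, and put $\xi_n=n\{\tilde\tau(D)-\hat\tau(D)\}$. Using privacy conditionally on $(D,D^+)$, and then Lemma \ref{lem:swap},
\begin{align*}
Eh(\xi_n-s)&\le E\big[h(n\{\tilde\tau(D)-\hat\tau(D^+)\})1_{\mathcal C}\big]+C\gamma+o(1)\\
&\le e^\epsilon E\big[h(n\{\tilde\tau(D^+)-\hat\tau(D^+)\})1_{\mathcal C}\big]+C\gamma+o(1)\\
&\le e^\epsilon Eh(\xi_n)+C\gamma+o(1).
\end{align*}
Let $n\to\infty$ and then $\gamma\downarrow0$. We get $\int h(\xi-s)\,d\nu(\xi)\le e^\epsilon\int h\,d\nu$ for all such $h$, which implies \eqref{eq:shift}.

\medskip\noindent\emph{Sufficiency.} Suppose first that $\nu$ has a positive density $f$ whose logarithm is $\Lambda$-Lipschitz, and that $f(\xi+s)\le e^{\epsilon'}f(\xi)$ for all $\xi$, all $s\in\mathcal S$ and some $\epsilon'<\epsilon$. Choose $\epsilon_1,h>0$ with $2\epsilon_1+2h\Lambda\le\epsilon-\epsilon'$. Run Steps 1 and 2. Move each $\tilde\psi(o_i)$ to a nearest point in the closed $h$-neighborhood of the support of the law of $\psi$, and call the sum $T$. Release $\tilde V$ and $\tilde\tau=\tilde\theta_1+(T+\xi)/n$, with an independent $\xi\sim\nu$.

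Between neighbors, $T$ changes by a number within $2h$ of $\mathcal S$. The total budget is therefore at most $2\epsilon_1+\epsilon'+2h\Lambda\le\epsilon$. By Lemma \ref{lem:pilot}(iii), with probability tending to one no value is moved. Since $\gamma$ is arbitrary, Lemma \ref{lem:pilot}(i) gives $n(\tilde\tau-\hat\tau)=\xi+o_P(1)$. Lemma \ref{lem:pilot}(ii) and \eqref{eq:kl} give $2n^2V\,KL(\tilde g,\hat g)=\xi^2+o_P(1)$.

Now let $\nu$ be any law satisfying \eqref{eq:shift}. Its convolution with a Laplace law has a positive density $f$ with Lipschitz logarithm, and $f(\xi+s)\le e^\epsilon f(\xi)$ for $s\in\mathcal S$. Let $f_0$ be the Laplace density of scale $2\Delta(0)/\epsilon$. For $0<\lambda<1$, the density proportional to $f^{1-\lambda}f_0^\lambda$ meets the conditions of the first case with $\epsilon'=(1-\lambda/2)\epsilon$. Its normalizing constant is at most one by H\"older's inequality, and tends to one as $\lambda\downarrow0$ by Fatou's lemma. By Scheff\'e's lemma, these densities converge to $f$ in total variation. Letting the convolution scale tend to zero shows that $\nu$ is a weak limit of laws covered by the first case. Weak convergence is metrizable, so a diagonal sequence of the corresponding algorithms has both stated limits.

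\subsection{Proof of Proposition \ref{prop:gauss}}

After a linear change of coordinates, $x$ is standard normal and $\sigma=\|\zeta\|$. Put $R=\sqrt{2\log(1/p)}$ and
\[
\sigma_\pm=\max\{\pm\zeta^\top v:\|v\|\le1,\ \beta^\top v\le0\}.
\]
One of these numbers is $\sigma$ and the other is $\sigma\sqrt{1-\phi^2}$. We show that $u^+(p)/R\to\sigma_+$. Replacing $\psi$ by $-\psi$ then gives $-u^-(p)/R\to\sigma_-$.

Fix $\gamma\in(0,1)$. For small $p$, we have $P\{\|x\|>(1+\gamma)R\}\le p$. Consider a record with $\|x\|\le(1+\gamma)R$ and $z=1$. If $\beta^\top x>\gamma R$, then $1-e(x)\le Ce^{-\gamma R}$, and \eqref{eq:psi} gives $\psi=O(1)$. Otherwise, projecting $x$ onto $\{v:\beta^\top v\le0\}$ moves it by at most $C\gamma R$ and does not increase its norm. In that case $\psi\le(\sigma_++C\gamma)R+O(1)$. For $z=0$, the same argument applies to $-x$. Hence $\limsup u^+(p)/R\le\sigma_+$.

Conversely, choose $v$ with $\|v\|<1$, $\beta^\top v<0$ and $\zeta^\top v>\sigma_+-\gamma$. The event $\{\|x-Rv\|\le1,\ z=1\}$ has probability $\exp\{-\|v\|^2R^2/2-O(R)\}$, which exceeds $p$ for small $p$. On this event, $\psi=R\zeta^\top v+O(1)$. Hence $\liminf u^+(p)/R\ge\sigma_+$.

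This proves the formula for $\Delta(p)$, from which (A3) is immediate. For fixed $c$ we have $2\log(1/r)\sim\log n$, which gives the formula for $\mathcal E_n(c)$.

\begin{thebibliography}{99}
\bibitem[Asi and Duchi(2020)]{ad} Asi, H. and Duchi, J. C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
\bibitem[Asi et~al.(2025)]{adt} Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.
\bibitem[Chaudhuri and Hsu(2012)]{ch} Chaudhuri, K. and Hsu, D. (2012). Convergence rates for differentially private statistical estimation. \emph{ICML}.
\bibitem[Devroye et~al.(2016)]{dllo} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2695--2725.
\bibitem[Dwork et~al.(2006)]{dmns} Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
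\bibitem[Dwork and Roth(2014)]{dr} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 211--407.
\bibitem[Geng and Viswanath(2016)]{gv} Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory} 62, 925--951.
\bibitem[Guha and Reiter(2024)]{gr} Guha, S. and Reiter, J. P. (2024). Differentially private estimation of weighted average treatment effects for binary outcomes. arXiv:2408.14766.
\bibitem[Hlad\'ik and T\v{e}tek(2024)]{ht} Hlad\'ik, R. and T\v{e}tek, J. (2024). Smooth sensitivity revisited: towards optimality. arXiv:2407.05067.
\bibitem[Karwa and Vadhan(2018)]{kv} Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. \emph{ITCS}.
\bibitem[Lebeda et~al.(2025)]{lebeda} Lebeda, C. J., Even, M., Bellet, A. and Josse, J. (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.
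\bibitem[Lee et~al.(2019)]{lee} Lee, S. K., Gresele, L., Park, M. and Muandet, K. (2019). Privacy-preserving causal inference via inverse probability weighting. arXiv:1905.12592.
\bibitem[Li et~al.(2018)]{li} Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} 113, 390--400.
\bibitem[McSherry and Talwar(2007)]{mt} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem[Ohnishi and Awan(2024)]{oa} Ohnishi, Y. and Awan, J. (2024). Differentially private covariate balancing causal inference. arXiv:2410.14789.
\bibitem[Reimherr and Awan(2019)]{ra} Reimherr, M. and Awan, J. (2019). KNG: the K-norm gradient mechanism. \emph{NeurIPS}.
\bibitem[Schr\"oder et~al.(2025)]{schroder} Schr\"oder, M., Hartenstein, J. and Feuerriegel, S. (2025). PrivATE: differentially private confidence intervals for average treatment effects. arXiv:2505.21641.
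\bibitem[Smith(2011)]{smith} Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}.
\bibitem[Stewardson et~al.(2026)]{swg} Stewardson, D., White, G. W. and Groce, A. (2026). Differentially private average treatment effect estimation by propensity score blocking. arXiv:2609.09536.
\bibitem[Takakura(2026)]{takakura} Takakura, S. (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
\end{thebibliography}
\end{document}
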